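\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ph}{\widehat{\boldsymbol{p}}}
\newcommand{\pt}{\widetilde{\boldsymbol{p}}}
\newcommand{\bn}{\boldsymbol{n}}

\begin{document}

\title{\bf On Sample Sizes for Estimating a Finite Population Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short, self-contained proofs of two theorems of
X.~Chen on estimating a proportion by sampling without replacement.
First, we prove the sample size formula for a mixed criterion of
absolute and relative errors. One comparison of Bernoulli variances
covers both kinds of error, both tails and every value of the
proportion. Second, we prove the relative error bound for inverse
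sampling, together with the estimates for its threshold. In both proofs,
Markov's inequality is applied with a parameter that does not depend on
the unknown proportion, so no monotonicity properties of the relative
entropy are needed. All the original constants are retained.
\end{abstract}

\section{Sampling with Fixed Sample Size}

How much sampling is needed to estimate a proportion to a given accuracy
is a classical question of statistics. For a finite population, Chen
\cite{Chen} proved two explicit answers, which appear below as
Theorems~1 and~2. Our purpose is to simplify their proofs. (A third
theorem, on multistage intervals, is stated in \cite{Chen} without proof
and is not considered here.)

Suppose that $M$ of the $N$ units of a population are marked, and put
$p = M/N$. The units are drawn one by one in uniformly random order. Let
$X_i$ be $1$ if the $i$-th unit drawn is marked and $0$ otherwise, and
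let $K_m = X_1 + \cdots + X_m$ for $0 \leq m \leq N$. A sample of fixed
size $n \in \{1, \ldots, N\}$ yields the estimator $\ph = K_n / n$. The
design question is the following.

\medskip

{\it Given error margins $\vep_a, \vep_r \in (0,1)$ and a risk
$\delta \in (0,1)$, which sample sizes $n$ ensure, whatever the value of
$p$, that}
\begin{equation} \label{cov}
\Pr \{ |\ph - p| < \vep_a \;\; \text{or} \;\; |\ph - p| < \vep_r p \}
> 1 - \delta \; ?
\end{equation}

Chen's answer \cite[Theorem 1]{Chen} is

\begin{theorem}
Suppose that $\vep_a, \vep_r, \delta \in (0,1)$ and
$\frac{\vep_a}{\vep_r} + \vep_a \leq \frac{1}{2}$. If
\begin{equation} \label{con}
n > \frac{\vep_r \ln \frac{2}{\delta}}
{(\vep_a + \vep_a \vep_r) \ln (1 + \vep_r)
+ (\vep_r - \vep_a - \vep_a \vep_r)
\ln \left( 1 - \frac{\vep_a \vep_r}{\vep_r - \vep_a} \right)},
\end{equation}
then \eqref{cov} holds.
\end{theorem}

Appendix A contains the proof. The only earlier argument we know is that
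of \cite{Chen}, which is also used for bounded variables in
\cite{ChenMean}. It starts from Hoeffding's tail bound, whose exponent
has been optimized separately for each $p$, and must then locate the
worst $p$. This takes three calculus lemmas on the relative entropy, two
further lemmas with three cases each, and separate treatments of the two
tails on either side of $p = \vep_a / \vep_r$. We instead use, for every
$p$, the exponential parameter that is optimal at $p = \vep_a / \vep_r$.
Lemma~\ref{compare} then replaces those five lemmas and the case
distinctions. It is an equality for the upper tail at
$p = \vep_a / \vep_r$, which is why nothing is lost in \eqref{con}.

The other ingredients are classical. They are the exponential form of
Markov's inequality \cite{Chernoff}, a generating function bound of
Hoeffding \cite{Hoeffding} and Chv\'atal \cite{Chvatal}, and the formula
\eqref{der} for the second derivative of a Bernoulli cumulant generating
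function. Hoeffding bounds this derivative by $\frac14$ in proving
\cite[Theorem 2]{Hoeffding}. Here we compare its values for two
different proportions.

\section{Inverse Sampling without Replacement}

In inverse sampling, a positive integer $r$ is fixed in advance. Drawing
stops at the $r$-th marked unit, or at the last unit of the population
if $M < r$. With $\bn$ the number of draws, the estimator is
$\pt = K_{\bn} / \bn$. We assume $p > 0$ for this scheme, as is implicit
in \cite{Chen}, since no estimator can satisfy $|\pt - p| < \vep p$ when
$p = 0$. The design question now concerns $r$.

\medskip

{\it Given $\vep, \delta \in (0,1)$, which thresholds $r$ ensure that
$\Pr \{ |\pt - p| < \vep p \} > 1 - \delta$?}

\medskip

Chen's answer \cite[Theorem 2]{Chen} is

\begin{theorem}
Let $\vep \in (0,1)$ and define
\[
\mathscr{Q}(\vep, r) =
(1 + \vep)^{-r} \exp \left( \frac{\vep r}{1 + \vep} \right)
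+ (1 - \vep)^{-r} \exp \left( - \frac{\vep r}{1 - \vep} \right).
\]
Then $\Pr \{ |\pt - p| \geq \vep p \} \leq \mathscr{Q}(\vep, r)$. As a
function of a real variable $r$, the bound $\mathscr{Q}(\vep, r)$ is
strictly decreasing. It takes each value $\delta \in (0,1)$ at exactly
one point $r^*$, and
{\small
\[
\max \left\{
\frac{(1 + \vep) \ln \frac{1}{\delta}}{(1 + \vep) \ln (1 + \vep) - \vep},
\;
\frac{(1 - \vep) \ln \frac{2}{\delta}}{(1 - \vep) \ln (1 - \vep) + \vep}
\right\}
< r^* <
\frac{(1 + \vep) \ln \frac{2}{\delta}}{(1 + \vep) \ln (1 + \vep) - \vep}.
\]}
\end{theorem}

Appendix B contains the proof. As in \cite{Chen}, we use the standard
passage from the waiting time $\bn$ to a count $K_m$. From that point,
\cite{Chen} perturbs $\vep$ to absorb the rounding of $m$, invokes two
monotonicity results from \cite{ChenInv}, passes to the limit $p \to 0$
and distinguishes six cases. These steps become unnecessary if the
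generating function of $K_m$ is evaluated at $1 \pm \vep$, as in the
usual derivation of the multiplicative Chernoff bounds \cite{HR}. For
independent trials, the same exponents appear in \cite{ChenInv} and in
Janson's bounds for sums of geometric variables \cite{Janson}.

The upper estimate for $r^*$ and the monotonicity of $\mathscr{Q}$ yield
the explicit rule of \cite[Corollary 1]{Chen}.

\begin{corollary}
For $\vep, \delta \in (0,1)$, every integer threshold
\[
\boxed{r > \frac{(1 + \vep) \ln \frac{2}{\delta}}
{(1 + \vep) \ln (1 + \vep) - \vep}}
\]
ensures that $\Pr \{ |\pt - p| < \vep p \} > 1 - \delta$.
\end{corollary}

\appendix

\section{Proof of Theorem 1}

For $x \in [0,1]$ and real $s$, define
\[
\psi_x(s) = \ln (1 - x + x e^s) - x s, \qquad
x_s = \frac{x e^s}{1 + x (e^s - 1)} \in [0,1].
\]
Differentiation in $s$ gives
\begin{equation} \label{der}
\psi_x'(s) = x_s - x, \qquad \psi_x''(s) = x_s (1 - x_s).
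\end{equation}
In particular, $\psi_x(0) = \psi_x'(0) = 0$, and $x_s$ is nondecreasing
in $s$.

We use two lemmas. The first is a special case of
\cite[Theorem 4]{Hoeffding}. Its proof follows Chv\'atal \cite{Chvatal};
see also \cite[Section 5.2]{Mulzer}.

\begin{lemma} \label{gen}
$\E [ t^{K_m} ] \leq (1 - p + p t)^m$ for $t > 0$ and $0 \leq m \leq N$.
\end{lemma}

\begin{proof}
A product of $j$ distinct variables $X_i$ has mean
$\binom{M}{j} / \binom{N}{j} \leq p^j$. For $t \geq 1$, expanding the
product therefore gives
\[
\E [ t^{K_m} ] = \E \prod_{i=1}^m \bigl( 1 + (t - 1) X_i \bigr)
\leq \sum_{j=0}^m \binom{m}{j} (t - 1)^j p^j = (1 - p + p t)^m .
\]
For $t < 1$, apply this to the unmarked units with $1/t$ in place of
$t$, and multiply by $t^m$.
\end{proof}

\begin{lemma} \label{compare}
Let $p, q \in [0,1]$, $\lambda \geq 1$ and $\theta > 0$ satisfy
$p \leq \lambda q$ and $q_\theta \leq \frac12$. Then
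$\psi_p(\pm \theta) \leq \lambda \psi_q(\theta)$.
\end{lemma}

\begin{proof}
Let $0 \leq s \leq \theta$ and $u = e^s - 1 \geq 0$. Adding
$p \leq \lambda q$ and $p q u \leq \lambda p q u$ gives
$p (1 + q u) \leq \lambda q (1 + p u)$, that is, $p_s \leq \lambda q_s$.
For either sign, $y = p_{\pm s}$ is at most $p_s$, so
$0 \leq y / \lambda \leq q_s \leq \frac12$. Since $x(1 - x)$ increases
on $[0, \frac12]$,
\[
\psi_p''(\pm s) = y (1 - y)
\leq \lambda \cdot \frac{y}{\lambda} \left( 1 - \frac{y}{\lambda} \right)
\leq \lambda \, q_s (1 - q_s) = \lambda \psi_q''(s).
\]
Thus $\lambda \psi_q(s) - \psi_p(\pm s)$ is convex on $[0, \theta]$. Its
value and slope at $0$ vanish, so it is nonnegative at $\theta$.
\end{proof}

To deduce the theorem, put
\[
q = \frac{\vep_a}{\vep_r}, \qquad z = q + \vep_a, \qquad
\theta = \ln \frac{z (1 - q)}{q (1 - z)}, \qquad
\lambda = \max \left\{ 1, \frac{p}{q} \right\}.
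\]
By hypothesis $0 < q < z \leq \frac12$, so $\theta > 0$. Also
$1 - q + q e^\theta = \frac{1 - q}{1 - z}$, whence
$q_\theta = z \leq \frac12$ and
\[
c := \theta \vep_a - \psi_q(\theta)
= z \ln \frac{z}{q} + (1 - z) \ln \frac{1 - z}{1 - q}.
\]
The inequality $\ln x > 1 - 1/x$ for positive $x \neq 1$ shows that
$c > (z - q) + (q - z) = 0$. Substituting for $q$ and $z$, we see that
the denominator in \eqref{con} is $\vep_r c$. Hence \eqref{con} says
that $e^{-n c} < \delta / 2$.

Since $\lambda \vep_a = \max \{ \vep_a, \vep_r p \}$, the event in
\eqref{cov} fails exactly when $|\ph - p| \geq \lambda \vep_a$. For
either sign, Markov's inequality, Lemma~\ref{gen} and
Lemma~\ref{compare} give, in this order,
\begin{align*}
\Pr \{ \pm (\ph - p) \geq \lambda \vep_a \}
& \leq e^{- n \theta \lambda \vep_a} \,
\E \bigl[ e^{\pm \theta (K_n - n p)} \bigr] \\
& \leq \exp \bigl( n \psi_p(\pm \theta) - n \theta \lambda \vep_a \bigr)
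\leq e^{- n \lambda c}.
\end{align*}
As $\lambda \geq 1$, each of these two probabilities is less than
$\delta / 2$, and \eqref{cov} follows. \hfill $\Box$

\section{Proof of Theorem 2}

If $M < r$, the whole population is drawn and $\pt = p$, so the error
probability is zero. Suppose then that $r \leq M = N p$, so that
$K_{\bn} = r$ and $\pt = r / \bn$. By Lemma~\ref{gen},
\begin{equation} \label{poi}
\E \bigl[ (1 \pm \vep)^{K_m} \bigr] \leq (1 \pm \vep p)^m
\leq e^{\pm \vep p m} \qquad (0 \leq m \leq N).
\end{equation}

The event $\pt \geq (1 + \vep) p$ means that $\bn \leq m$, where
$m = \lfloor \frac{r}{(1 + \vep) p} \rfloor \leq N$. It implies
$K_m \geq r$, that is, $(1 + \vep)^{K_m - r} \geq 1$. By Markov's
inequality and \eqref{poi},
\[
\Pr \{ \pt \geq (1 + \vep) p \} \leq (1 + \vep)^{-r} e^{\vep p m}
\leq (1 + \vep)^{-r} \exp \left( \frac{\vep r}{1 + \vep} \right).
\]
The event $\pt \leq (1 - \vep) p$ means that $\bn \geq m$, where now
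$m = \lceil \frac{r}{(1 - \vep) p} \rceil$. It is empty if $m > N$.
Otherwise it implies $K_m \leq r$, that is,
$(1 - \vep)^{K_m - r} \geq 1$. Hence
\[
\Pr \{ \pt \leq (1 - \vep) p \} \leq (1 - \vep)^{-r} e^{- \vep p m}
\leq (1 - \vep)^{-r} \exp \left( - \frac{\vep r}{1 - \vep} \right).
\]
The two bounds add up to $\mathscr{Q}(\vep, r)$.

For the remaining assertions, write
$\mathscr{Q}(\vep, r) = e^{-a r} + e^{-b r}$, where
\begin{align*}
a &= \ln (1 + \vep) - \frac{\vep}{1 + \vep}
= \int_0^\vep \frac{s \, ds}{(1 + s)^2}, \\
b &= \ln (1 - \vep) + \frac{\vep}{1 - \vep}
= \int_0^\vep \frac{s \, ds}{(1 - s)^2}.
\end{align*}
The integrals show that $0 < a < b$. So $\mathscr{Q}(\vep, r)$ is
continuous and strictly decreasing in $r$, equals $2$ at $r = 0$, and
tends to $0$ as $r \to \infty$. It therefore equals $\delta$ at exactly
one point $r^*$, which is positive. At that point,
\[
\max \{ e^{-a r^*}, \, 2 e^{-b r^*} \} < \delta < 2 e^{-a r^*}.
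\]
Taking logarithms, we obtain
\[
\max \left\{ \frac{1}{a} \ln \frac{1}{\delta}, \;
\frac{1}{b} \ln \frac{2}{\delta} \right\}
< r^* < \frac{1}{a} \ln \frac{2}{\delta},
\]
which is the stated estimate. \hfill $\Box$

\begin{thebibliography}{9}

\bibitem{Chen}
X. Chen, ``On estimation of finite population proportion,''
arXiv:0804.3779, 2008.

\bibitem{ChenMean}
X. Chen, ``On estimation and optimization of mean values of bounded
variables,'' arXiv:0804.1399, 2008.

\bibitem{ChenInv}
X. Chen, ``Inverse sampling for nonasymptotic sequential estimation of
bounded variable means,'' arXiv:0711.2801, 2007.

\bibitem{Chernoff}
H. Chernoff, ``A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations,''
{\it Ann. Math. Statist.}, vol.~23, 493--507, 1952.

\bibitem{Chvatal}
V. Chv\'atal, ``The tail of the hypergeometric distribution,''
{\it Discrete Math.}, vol.~25, 285--287, 1979.

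\bibitem{HR}
T. Hagerup and C. R\"ub, ``A guided tour of Chernoff bounds,''
{\it Inform. Process. Lett.}, vol.~33, 305--308, 1990.

\bibitem{Hoeffding}
W. Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' {\it J. Amer. Statist. Assoc.}, vol.~58, 13--30, 1963.

\bibitem{Janson}
S. Janson, ``Tail bounds for sums of geometric and exponential
variables,'' arXiv:1709.08157, 2017.

\bibitem{Mulzer}
W. Mulzer, ``Five proofs of Chernoff's bound with applications,''
arXiv:1801.03365, 2018.

\end{thebibliography}

\end{document}
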